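\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}

\begin{document}

\title{The Exact Worst-Case Loss from Delayed State Information in Multi-Hop Relay Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much of the min-cut can be guaranteed when no transmitter knows the current state of its outgoing link. The network is a line of $m$ independent noisy hops. Their states change arbitrarily from block to block, within a family of channels that share an optimal input distribution. Each node knows the states upstream of it and learns the others one block late. We show that the largest fraction achievable for all such families is exactly $1/c_m$, where $c_1=1$ and $c_{m+1}=c_m/(1-e^{-c_m})$. This is $1-1/e$ for one relay, and it behaves as $1/\ln m$ for long lines. The converse covers all codes, and the worst case is approached by binary random matrix channels. Without state feedback, the worst-case fraction is still $1-1/e$ for one relay and has order $1/\log m$ in general. For Gaussian links with arbitrary gains and a power constraint in each block, the fraction lies between $0.63$ and $0.81$ for one relay and is $O(\log\log m/\log m)$ for $m$ hops. Thus the exact universality that forwarding without binning has in deterministic networks cannot be extended to noisy networks by any scheme.
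\end{abstract}

\section{Introduction}
In the original compress-forward scheme of Cover and El Gamal \cite{CEG}, the relay chooses a binning rate to suit the channel ahead of it. Zhong and Vu \cite{ZV} show that this choice can be avoided. The relay sends its compression index without binning, and the receiver decodes jointly. In the two-way relay channel, one relay signal then serves two downlinks of different quality. Avestimehr, Diggavi and Tse \cite{ADT} point out the same property of quantize-map-forward and call it universality. That scheme and noisy network coding \cite{NNC} come within an additive gap of the cutset bound of any Gaussian multicast network.

In two settings, universality costs nothing. On a single link, a rateless code collects all the mutual information that the channel happens to offer \cite{STV,ETW}. In packet networks, random linear network coding \cite{Ho} attains the min-cut of whatever schedule occurs \cite{HKM}. Less is known for noisy relay networks. Steiner and Shamai \cite{SS} study layered transmission over two fading hops, Behboodi and Piantanida \cite{BP} let each relay choose between decoding and compressing, and Kolte, \"Ozg\"ur and El Gamal \cite{KOE} reduce the additive gap under ergodic fading. These works assume a fading distribution. Moreover, an additive gap gives no guarantee when the links are weak.

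This leaves a basic question. Can one relaying scheme, without knowing the channels ahead, deliver what could have been delivered had they been known? We answer it for a line of $m$ hops with arbitrary block-varying states and a common optimal input distribution. Define
\begin{equation}\label{eq:c}
c_1=1,\qquad c_{m+1}=\frac{c_m}{1-e^{-c_m}} .
\end{equation}
With state feedback delayed by one block, the fraction $1/c_m$ of the min-cut is always achievable, and no larger fraction is achievable for all channel families. For one relay the feedback is not needed. For Gaussian links the best fraction is also below one, and it tends to zero with $m$. To our knowledge, these are the first converses of this kind that allow arbitrary relay operations.

Several known ideas enter the proofs. The source uses layering as in priority encoding \cite{PET} and harmonic broadcasting \cite{JT,ES}. The relays divide work by the time left to a deadline, in the spirit of online speed scaling \cite{YDS}. The converse uses an identity of the area-theorem type \cite{AKB,GSV} and a Fourier estimate familiar from lower bounds for learning parities \cite{Raz}. The Gaussian converse is related to the work of Wu and \"Ozg\"ur \cite{WO}, who quantify the cost of describing noise at a relay. The new steps are a relay schedule that can be composed over any number of hops (Lemma~\ref{lem:sched}) and two bounds on how much undecoded information a relay can forward (Lemmas~\ref{lem:matrix} and~\ref{lem:gauss}).

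Section~\ref{sec:model} gives the channel models. Section~\ref{sec:ach} presents the coding schemes, and Section~\ref{sec:conv} proves the matching converse. Section~\ref{sec:gauss} treats Gaussian links and gives numerical values. Section~\ref{sec:end} concludes.

\section{Channel Models}\label{sec:model}
\subsection{Link Models}
A \emph{family} $\W$ is a set of memoryless channels, indexed by a state $s$, for which one input distribution $p(x)$ achieves every capacity $C(s)$. We allow any such set of finite-alphabet channels, and also the Gaussian family below. Two families are used in the converses.

The \emph{random matrix family} $\W_L$ has input $X\in\mathbb{F}_2^L$ and state $\ell\in[0:L]$. The output is $(A,AX)$, where $A$ is a uniform $\ell\times L$ binary matrix drawn afresh at each use. This is a finite-field fading channel whose fading matrix is seen only by its own receiver. The uniform input is optimal, and $C(\ell)=\E\,\mathrm{rank}(A)$ bits. Row $j$ lies in the span of the earlier rows with probability at most $2^{j-1-L}$, so
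\begin{equation}\label{eq:rank}
\ell-1\le C(\ell)\le \ell .
\end{equation}

The \emph{Gaussian family} $\W_G$ has state $\gamma\ge0$ and output $Y=\sqrt\gamma X+Z$ with $Z\sim\mathcal N(0,1)$. Every transmitted block of $n$ symbols has energy at most $n$. Here $C(\gamma)=\frac12\log(1+\gamma)$.

\subsection{Multi-Hop Relay Channel Model}
Node $0$ is the source, nodes $1,\dots,m-1$ are full-duplex relays, and node $m$ is the destination. Hop $i$ goes from node $i-1$ to node $i$, and the hops have independent noises. There are $B$ blocks of $n$ channel uses. Throughout block $b$, hop $i$ is the channel of $\W$ with state $s_{i,b}$. We write $\mathbf s=(s_{i,b})$ and $C_{i,b}=C(s_{i,b})$.

The message $M$ is uniform on $[1:2^{nR}]$. Source symbols depend on $M$, and relay symbols depend on the earlier outputs of that relay. All nodes may also use common randomness and the following state information.
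\begin{itemize}
\item \emph{Without feedback}, node $i$ in block $b$ knows $s_{j,t}$ for $j\le i$ and $t\le b$.
\item \emph{With delayed state feedback}, it also knows the states of all hops in blocks $1,\dots,b-1$.
\end{itemize}
The destination decodes after block $B$.

Set $F_i(0)=0$ for $i\ge0$ and $F_0(b)=\infty$ for $b\ge1$. For $i,b\ge1$, let
\begin{equation}\label{eq:F}
F_i(b)=\min\{F_{i-1}(b),\,F_i(b-1)+C_{i,b}\}.
\end{equation}
The \emph{min-cut} is $F(\mathbf s)=F_m(B)$. By the cutset bound and decode-forward, it is the capacity when all nodes know $\mathbf s$ in advance. Unrolling \eqref{eq:F} gives
\begin{equation}\label{eq:F2}
F_i(b)=\min_{0\le b'\le b}\Big\{F_{i-1}(b')+\sum_{b'<t\le b}C_{i,t}\Big\}.
\end{equation}
Hence $F(\mathbf s)$ is the minimum of $\sum_b C_{\phi(b),b}$ over nondecreasing maps $\phi:[1:B]\to[1:m]$.

For a finite set $\Sigma$ of state arrays, let $C(\Sigma)$ be the supremum of the rates at which one sequence of codes has vanishing error probability for every $\mathbf s\in\Sigma$. The guaranteed fraction of the min-cut with delayed state feedback is
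\[
\rho_m(\W)=\inf_{B,\Sigma}\ \frac{C(\Sigma)}{\min_{\mathbf s\in\Sigma}F(\mathbf s)},
\]
where the denominator is required to be positive. The same quantity without feedback is $\rho^0_m(\W)$. Clearly $\rho_m^0\le\rho_m\le1$. Random coding with $p(x)$ gives $\rho_1^0=1$, so any loss is due to relaying. We assume $m\ge2$ from now on.

\subsection{Two-Way Relay Channel Model}
Two users reach a relay through independent uplinks from $\W$. The relay reaches them through a broadcast channel whose two marginals belong to $\W$. There is no direct link, and all four states vary by blocks. The input of each user depends only on its message. The relay knows the uplink states causally, and the decoders know all states at the end. Let $F^{(k)}(\mathbf s)$ be the min-cut of the two-hop path that starts at user $k$.

\section{Achievable Rates}\label{sec:ach}
We may assume that, within a block, the hops are used one after another. To see this, split each block into $Q$ sub-blocks and run $Q-m+1$ independent copies of a code. Copy $q$ uses sub-block $q+i-1$ of hop $i$ in every block. The rate is multiplied by $(Q-m+1)/Q$, which tends to one.

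For Gaussian links, codewords are drawn with variance slightly below one, and a block that violates the energy constraint is replaced by zeros. This costs an arbitrarily small rate.

\subsection{Achievable Rate with Delayed State Feedback}
\begin{thm}\label{thm:ach}
For every family $\W$, we have $\rho_m(\W)\ge1/c_m$.
\end{thm}

The message is cut into pieces, and each transmitter divides every block among the pieces that it holds. It must do so before learning the capacity of that block. The next lemma gives the division. In it, $\xi$ is a position in the message and $x_b$ is the capacity of block $b$. The numbers $y_b$ and $z_b$ are the amounts by which the min-cuts to the transmitter and to the receiver still fall short of a target.

\begin{lem}\label{lem:sched}
Let $c>0$ and $\kappa=1-e^{-c}$. Let $y_0\ge y_1\ge\dots\ge0$ and $x_b\ge0$, and put
\[
z_0=y_0,\qquad z_b=\max\{y_b,\,z_{b-1}-x_b\}.
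\]
There are functions $p_b\ge0$ on $(0,\kappa y_0]$, with $p_b$ determined by $y_0,\dots,y_b$ and $x_1,\dots,x_{b-1}$, such that
\begin{enumerate}
\item[(a)] $\int p_b(\xi)\,d\xi\le1$;
\item[(b)] $p_b(\xi)=0$ for $\xi\le\kappa y_b$;
\item[(c)] $\sum_{t\le b}x_tp_t(\xi)\ge1/c$ for $\xi>z_b$.
\end{enumerate}
\end{lem}

\begin{proof}
On the interval $(\kappa y_b,\kappa y_0]$ define
\begin{align*}
e_b(\xi)&=\Big(\frac1c-\sum_{t\le b}x_tp_t(\xi)\Big)^+,\\
h_b(\xi)&=z_b-(1-\kappa)y_b-\xi .
\end{align*}
We maintain the invariant
\begin{equation}\label{eq:inv}
e_b=0\ \text{ where }h_b\le0,\qquad \int_{h_b>0}\frac{e_b}{h_b}\,d\xi\le1 .
\end{equation}
It is vacuous for $b=0$. It implies (c), because $\xi>z_b$ gives both $\xi>\kappa y_b$ and $h_b(\xi)<0$.

Suppose that \eqref{eq:inv} holds for $b-1$. Put
\[
g=z_{b-1}-y_{b-1},\quad \Delta=y_{b-1}-y_b,\quad\beta=(1-\kappa)\Delta,
\]
and $h(\xi)=z_{b-1}-(1-\kappa)y_b-\xi$. Call $\xi$ old if $\xi>\kappa y_{b-1}$, and new if $\kappa y_b<\xi\le\kappa y_{b-1}$. Let $\bar e=e_{b-1}$ on old points, $\bar e=1/c$ on new points, and $\bar e=0$ elsewhere. Then $h>0$ wherever $\bar e>0$. Set $p_b=\bar e/h$ there, and $p_b=0$ elsewhere. This gives (b).

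We next check (a). On new points, $h$ ranges over $[g+\beta,g+\Delta)$. They contribute $\int_{g+\beta}^{g+\Delta}dt/(ct)$ to $\int p_b$.

On old points with $\bar e>0$, use $t=h_{b-1}(\xi)\in(0,g)$ as the variable, so that $h=t+\beta$. Their contribution is the integral of the nondecreasing function $t/(t+\beta)$ against the measure $\bar e\,dt/t$. This measure has mass at most one by \eqref{eq:inv}, and its density is at most $1/(ct)$. The integral is largest when the mass is moved as far right as possible. For $g>0$, the density $1/(ct)$ has mass exactly one on $[(1-\kappa)g,g]$. So old points contribute at most $\int_{(1-\kappa)g+\beta}^{g+\beta}dt/(ct)$.

If $g+\Delta=0$, then $p_b=0$. Otherwise the two bounds add up to
\[
\frac1c\ln\frac{g+\Delta}{(1-\kappa)(g+\Delta)}=1 ,
\]
which proves (a).

Finally, $z_b\ge z_{b-1}-x_b$ gives $h_b\ge h-x_b$. Therefore
\[
e_b=p_b\,(h-x_b)^+\le p_b\,h_b^+ .
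\]
Together with (a), this proves \eqref{eq:inv} for $b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ach}]
Fix $\Sigma$ and let $U=\min_\Sigma F/c_m$. Define
\[
z_i(b)=\big(c_m-F_i(b)/U\big)^+ .
\]
By \eqref{eq:F}, $z_i(b)=\max\{z_{i-1}(b),\,z_i(b-1)-C_{i,b}/U\}$. For each hop $i<m$, apply Lemma~\ref{lem:sched} with
\[
c=c_{m-i},\qquad y_b=z_{i-1}(b),\qquad x_b=C_{i,b}/U,
\]
and call the resulting functions $p_{i,b}$. Here $c/\kappa=c_{m-i+1}\le c_m=y_0$, so their domain contains $(0,c_{m-i}]$. Nodes $i-1$ and $i$ can both compute $p_{i,b}$ at the start of block $b$.

Fix an integer $J>m$ and $\eta\in(0,1)$. The message consists of pieces $M_j$, $j\in[m+1:J]$, each of rate $(1-\eta)U/J$. On hop $i<m$, piece $j$ is assigned the interval
\[
\mathcal I_{i,j}=\Big(c_{m-i}\frac{j-i-1}{J},\ c_{m-i}\frac{j-i}{J}\Big].
\]
We say that piece $j$ is \emph{due} at relay $i$ in block $b$ if
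\begin{equation}\label{eq:due}
z_i(b)\le c_{m-i}(j-i-1)/J .
\end{equation}
A piece that is due stays due. All pieces are due in block $B$, since $F_i(B)\ge F(\mathbf s)\ge c_mU$.

\subsubsection{Codebook generation}
For each hop $i<m$, each block, each piece and each value of that piece, draw a sequence of length $n$ i.i.d.\ from $p(x)$. For hop $m$, draw such a sequence for each block, each $j$ and each value of $(M_j,\dots,M_J)$. All sequences are independent.

\subsubsection{Encoding}
On hop $i<m$ in block $b$, piece $j$ is given $\lfloor n\int_{\mathcal I_{i,j}}p_{i,b}\rfloor$ channel uses, in which the first symbols of its sequence are sent. These uses fit in the block by (a).

If piece $j$ is given any uses, then (b) implies $z_{i-1}(b)<c_{m-i+1}(j-i)/J$. For $i\ge2$ the piece is therefore due at relay $i-1$, which has already decoded it.

The pieces due at the last relay are the empty set or a set of the form $(M_j,\dots,M_J)$. In the second case, the relay sends the sequence indexed by all of them, without binning.

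\subsubsection{Decoding}
Each relay decodes a piece in the first block in which it is due. It tests joint typicality on all symbols received for that piece so far. The destination looks for the unique message whose last-hop sequences are jointly typical with its outputs in every block used.

\subsubsection{Error analysis}
Fix $\mathbf s\in\Sigma$, and consider each decoding step assuming that the earlier ones were correct. If \eqref{eq:due} holds, then (c) applies on all of $\mathcal I_{i,j}$, and
\[
\sum_{t\le b}C_{i,t}\int_{\mathcal I_{i,j}}p_{i,t}\ \ge\ U/J .
\]
This exceeds the rate of the piece, so the error probability of the relay vanishes.

At the destination, consider the wrong messages whose largest wrong index is $j$. Their total rate is at most $(1-\eta)(j-m)U/J$. Let $b^*$ be the first block in which piece $j$ is due at relay $m-1$. From block $b^*$ on, their sequences are independent of the transmitted ones. Also $z_{m-1}(b^*-1)>(j-m)/J$, which holds for $b^*=1$ because $z_{m-1}(0)=c_m$. By \eqref{eq:F2},
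\begin{align*}
\sum_{b\ge b^*}C_{m,b}&\ge F(\mathbf s)-F_{m-1}(b^*-1)\\
&\ge Uz_{m-1}(b^*-1)>(j-m)U/J .
\end{align*}
So this error probability also vanishes.

Since $\Sigma$ is finite, the rate $(1-\eta)(1-m/J)U$ is achievable on $\Sigma$. Let $J\to\infty$ and $\eta\to0$.
\end{proof}

\subsection{Achievable Rates without Feedback}
\begin{cor}\label{cor:two}
For every family $\W$, we have $\rho_2^0(\W)\ge1-1/e$. In the two-way model, every pair with
\[
R_k<(1-1/e)\min_{\mathbf s\in\Sigma}F^{(k)}(\mathbf s),\qquad k=1,2,
\]
is achievable on a finite set $\Sigma$.
\end{cor}

\begin{proof}
For $m=2$, let the source use $p(\xi)=1/(c_2-\xi)$ on $(0,1]$ in every block. Its integral is one. If $\xi>z_b=(c_2-\sum_{t\le b}x_t)^+$, then $\sum_{t\le b}x_tp(\xi)\ge1$. Thus (a)--(c) hold without feedback. The relay uses only the states of its incoming hop.

In the two-way model, both users encode in this way. The relay sends one random sequence indexed by all due pieces of both users. Each user knows its own pieces, so the analysis at the destination above applies to each direction.
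\end{proof}

\begin{rem}
The absence of binning is what makes the last hop lossless. The last relay chooses no rate, and each receiver collects whatever its own downlink offers, as in \cite{ZV}.
\end{rem}

\begin{thm}\label{thm:nofb}
For every family $\W$ and every integer $P\ge1$,
\[
\rho_m^0(\W)\ge\frac1{(1+2\ln P)(1+2m/P)} .
\]
In particular, $P=m\lceil\ln m\rceil$ gives $\rho^0_m(\W)\ge(1-o(1))/(2\ln m)$.
\end{thm}

\begin{proof}
Let $N=P^2$ and $\theta=\sum_{j\le N}1/j\le1+2\ln P$. The message consists of $N$ packets, each a vector over a large field $\mathbb F_q$ with rate slightly below $\delta$. Put $\tau=\theta\delta$.

Let $r_i(b)$ be the number of linearly independent combinations of these packets held by node $i$ after its reception in block $b$. Here $r_i(0)=0$ for $i\ge0$, and $r_0(b)=N$ for $b\ge1$. The \emph{epoch} of node $i$ is $k_i(b)=\lfloor r_i(b)/P\rfloor$.

In epoch $k\ge1$, a transmitter forms $N$ random linear combinations of its first $kP$ independent packets. Combination $j$ has its own random channel code and is given the fraction $1/(j\theta)$ of every block of the epoch. The receiver decodes it once the capacities accumulated in that epoch reach $j\tau$. The receiver can compute all epochs and coding vectors from the upstream states.

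If the rank of the receiver is below $kP$, the next combination increases it with probability at least $1-1/q$. There are finitely many such events over all $\mathbf s\in\Sigma$. For large $q$, we can therefore fix coefficients for which the rank always increases.

We show by induction on $i$ that
\begin{equation}\label{eq:r}
r_i(b)\ge\min\{N,\ F_i(b)/\tau-2Pi\}.
\end{equation}
This is clear for $i=0$. For $i\ge1$, let $b'\in[0:b]$ be the last index with $r_i(b')\ge Pk_{i-1}(b')$. If $r_{i-1}(b')=N$, then $r_i(b)=N$. Otherwise
\[
r_i(b')\ge F_{i-1}(b')/\tau-2P(i-1)-P .
\]
In blocks $b'+1,\dots,b$, every decoded combination increases the rank. None of these blocks ends with all $N$ combinations of its epoch decoded, for then the receiver would have caught up. These blocks meet at most $P$ epochs, and rounding loses at most one combination per epoch. So the rank grows by at least $\sum_{b'<t\le b}C_{i,t}/\tau-P$. Now \eqref{eq:F2} gives \eqref{eq:r}.

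The destination has full rank if $F(\mathbf s)\ge\tau(N+2Pm)=N\delta\,\theta(1+2m/P)$. The message rate is arbitrarily close to $N\delta$.
\end{proof}

\section{Converse for Random Matrix Links}\label{sec:conv}
\begin{thm}\label{thm:conv}
There is an absolute constant $K$ such that, for all $L\ge2m$,
\[
\rho_m(\W_L)\le\frac1{c_m}+\frac{Km}{\sqrt L}.
\]
Consequently, $\inf_\W\rho_m(\W)=1/c_m$.
\end{thm}

The proof uses state arrays in which a weak link moves down the line, one hop per block. We bound what crosses the relay behind the weak link, and then choose the strength of that link against the code.

\subsection{A Moving Bottleneck}
This subsection applies to any family. Take $B=m$ and fix a state $\sigma^*$. Given $\sigma_1,\dots,\sigma_m$, let
\begin{equation}\label{eq:array}
s_{i,b}=\sigma^*\ \text{ for }i<b,\qquad s_{i,b}=\sigma_b\ \text{ for }i\ge b .
\end{equation}
A cut $\phi$ either has $\phi(b)<b$ for some $b$, or has value $\sum_bC(\sigma_b)$. Hence
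\begin{equation}\label{eq:Flow}
F(\mathbf s)\ge\min\Big\{C(\sigma^*),\ \sum_bC(\sigma_b)\Big\}.
\end{equation}

Fix a code. For $i<m$, let $X_i$ and $Y_i$ be the input and output of hop $i$ in block $i$. Let $T_i$ be the output of hop $i+1$ in block $i$. Let $G_i$ consist of the common randomness and the outputs of hops $i$ and $i+1$ in blocks $1,\dots,i-1$.

\begin{lem}\label{lem:acc}
The law of $(G_i,X_i)$ depends only on $\sigma_1,\dots,\sigma_{i-1}$. The variable $T_i$ is generated from $(G_i,Y_i)$ and independent noise, and $I(Y_i;T_i|G_i)\le nC(\sigma_i)$. If the error probability vanishes, then
\begin{equation}\label{eq:acc}
nR\le\sum_{i<m}I(X_i;T_i|G_i)+nC(\sigma_m)+o(n).
\end{equation}
\end{lem}

\begin{proof}
In block $i$, hops $1,\dots,i-1$ are in state $\sigma^*$. These are the only current states seen by nodes $0,\dots,i-1$, which proves the first claim. The second holds because $T_i$ is the output of $n$ uses of a channel in state $\sigma_i$, with an input determined by $(G_i,Y_i)$.

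Let $D_i$ be the mutual information between $M$ and the outputs of hop $i+1$ in blocks $1,\dots,i$, given the common randomness. Then $D_0=0$. Also $I(M;G_i)=D_{i-1}$, since the outputs of hop $i+1$ in $G_i$ are generated from those of hop $i$. Given $G_i$, the chain $M-X_i-T_i$ is Markov. Thus
\[
D_i\le I(M;G_i,T_i)\le D_{i-1}+I(X_i;T_i|G_i).
\]
Block $m$ adds at most $nC(\sigma_m)$ at the destination. Fano's inequality gives \eqref{eq:acc}.
\end{proof}

The $o(n)$ term is uniform over a finite set $\Sigma$. We may therefore choose $\sigma_1,\sigma_2,\dots$ in turn, separately for each $n$. The choice is made with the next lemma, in which $f'$ is the right derivative.

\begin{lem}\label{lem:area}
Let $f$ be concave and nondecreasing on $[0,\infty)$, with $0\le f(x)\le x$. Put
\[
d(x)=f(x)-xf'(x).
\]
Then $d$ is nondecreasing, $0\le d\le f$, and for $0<\lambda\le z$,
\begin{equation}\label{eq:area}
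\int_\lambda^z\frac{d(x)}{x^2}\,dx+\frac{f(z)}z\le1 .
\end{equation}
For all $c>0$ and $z\ge0$, there is $x\in[0,z]$ with
\begin{equation}\label{eq:pick}
d(x)+\frac{z-x}{c}\le z\,\frac{1-e^{-c}}{c}.
\end{equation}
\end{lem}

\begin{proof}
The first properties follow from concavity and monotonicity. Since $(f(x)/x)'=-d(x)/x^2$ almost everywhere, the left side of \eqref{eq:area} equals $f(\lambda)/\lambda\le1$.

For \eqref{eq:pick}, assume $z>0$ and take $\lambda=ze^{-c}$. Draw $x$ with density $\lambda/x^2$ on $[\lambda,z]$ and an atom of mass $\lambda/z$ at $z$. Then $\E x=\lambda(c+1)$, and $\E d(x)\le\lambda$ by \eqref{eq:area}. The mean of the left side of \eqref{eq:pick} is therefore at most $(z-\lambda)/c$.
\end{proof}

\subsection{What a Relay Can Forward}
Drop the index $i$, and write $X=(X(1),\dots,X(n))$. For $t\le n$ and $j\ge1$, let
\[
O_{j,t}=(a_{j,t},\ a_{j,t}\cdot X(t)),
\]
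where the $a_{j,t}$ are uniform on $\mathbb F_2^L$ and independent of each other and of $(G,X)$. Let $Y^{[\ell]}$ collect the $O_{j,t}$ with $j\le\ell$. For $\ell\le L$, this is the channel output in state $\ell$. Define
\[
f(\ell)=\tfrac1nI(X;Y^{[\ell]}|G)
\]
in bits for all integers $\ell\ge0$, and interpolate linearly. The layers $(O_{j,t})_{t\le n}$ are i.i.d.\ given $(G,X)$, so $f$ satisfies the assumptions of Lemma~\ref{lem:area}.

For a layered code, $d(\ell)$ is roughly the rate of the layers that can be decoded in state $\ell$. The next lemma shows that, for any code, little more than this can be forwarded.

\begin{lem}\label{lem:matrix}
Let $T$ be generated from $(G,Y^{[\ell]})$ and independent noise, with $I(Y^{[\ell]};T|G)\le n\ell$. Then for every integer $k\ge1$,
\[
\tfrac1nI(X;T|G)\le d(\ell+3k)+O(\ell/k),
\]
where the implied constant is absolute.
\end{lem}

\begin{proof}
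Let $\pi_t^*$ be the posterior law of $X(t)$ given $(G,Y^{[\ell]})$, and let
\[
q_t=\Pr\{\pi_t^*(X(t))<2^{-2k}\}.
\]

\emph{Step 1: the slope of $f$.} At most $2^{2k}$ values $x$ have $\pi_t^*(x)\ge2^{-2k}$. Test them against the next $3k$ observations of $X(t)$. The true value is missing from this list with probability $q_t$, and a false value survives with probability at most $2^{-k}$.

If no false value survives, then either the list becomes empty or $X(t)$ is identified. One further parity of $X(t)$ therefore has conditional entropy at most $q_t+2^{-k}+H_2(2^{-k})$, where $H_2$ is the binary entropy function. Summing over $t$ gives
\begin{equation}\label{eq:s1}
nf'(\ell+3k)\le\sum_tq_t+O(n/k).
\end{equation}

\emph{Step 2: the information missed by $T$.} Order the $n\ell$ observations in $Y^{[\ell]}$. Consider one of them, $O=O_{j,t}=(a,y)$. Let $V$ consist of $G$, $T$ and the earlier observations. Let $\pi_V$ be the law of $X(t)$ given $V$, and put
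\begin{align*}
S_V&=\{x:\pi_V(x)<2^{-k}\},\\
\psi_V(a)&=\sum_{x\in S_V}\pi_V(x)(-1)^{a\cdot x}.
\end{align*}
The complement of $S_V$ has at most $2^k$ elements and is determined by $(G,Y^{[\ell]},T)$. Given these variables, the law of $X(t)$ is still $\pi_t^*$. So the event that $X(t)\notin S_V$ and $\pi_t^*(X(t))<2^{-2k}$ has probability at most $2^{-k}$. Hence
\begin{equation}\label{eq:s2}
\Pr\{X(t)\in S_V\}\ge q_t-2^{-k}.
\end{equation}

We use the variational inequality $D(\mu\|\nu)\ge\E_\mu\log\varphi-\log\E_\nu\varphi$. Conditionally on $V$, take $\mu$ to be the joint law of $(X(t),O)$, take $\nu$ to be the product of its marginals, and let
\[
\varphi(x,a,y)=1+\mathbf 1\{x\in S_V\}(-1)^{a\cdot x+y}.
\]
Under $\mu$, $\log_2\varphi$ is the indicator of $X(t)\in S_V$. Under $\nu$, the mean of $\varphi$ is at most $1+\E[|\psi_V(a)|\mid V]$. Therefore
\begin{equation}\label{eq:s3}
I(X;O|V)\ge\Pr\{X(t)\in S_V\}-2\,\E|\psi_V(a)| .
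\end{equation}

By Parseval's identity, the average of $\psi_V^2$ over $\mathbb F_2^L$ equals $\sum_{x\in S_V}\pi_V(x)^2\le2^{-k}$. If $a$ were independent of $V$, the event $|\psi_V(a)|>2^{-k/4}$ would thus have probability at most $2^{-k/2}$. By data processing, its actual probability $\epsilon$ satisfies $I(a;V)\ge\epsilon k/2-1$. This gives
\begin{equation}\label{eq:s4}
\E|\psi_V(a)|\le2^{-k/4}+\frac{2\,(I(a;V)+1)}k .
\end{equation}

The vector $a$ is independent of $G$ and the earlier observations. So $I(a;V)$ is at most the mutual information between $O$ and $T$ given these variables. By the chain rule, the terms $I(a;V)$ sum to at most $I(Y^{[\ell]};T|G)\le n\ell$. Summing \eqref{eq:s3} over all observations, and using \eqref{eq:s2} and \eqref{eq:s4}, we obtain
\begin{equation}\label{eq:s5}
I(X;Y^{[\ell]}|G,T)\ge\ell\sum_tq_t-O(n\ell/k).
\end{equation}

\emph{Step 3: combination.} Given $G$, the chain $X-Y^{[\ell]}-T$ is Markov. Thus $I(X;T|G)=nf(\ell)-I(X;Y^{[\ell]}|G,T)$. By \eqref{eq:s1} and \eqref{eq:s5},
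\[
\tfrac1nI(X;T|G)\le f(\ell)-\ell f'(\ell+3k)+O(\ell/k).
\]
Concavity gives $f(\ell)\le f(\ell+3k)-3kf'(\ell+3k)$, which completes the proof.
\end{proof}

\subsection{Comparison with the Achievable Rate}
\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Let $\Sigma$ consist of the arrays \eqref{eq:array} with $\sigma^*=L$ and $\sigma_b=\ell_b$, where $\ell_1+\dots+\ell_m=L$. By \eqref{eq:rank} and \eqref{eq:Flow}, $F\ge L-m$ on $\Sigma$.

Take a sequence of codes of rate $R$ that is reliable on $\Sigma$. Put $k=\lceil\sqrt L\rceil$ and $z_1=L$. Let $i<m$, and suppose that $\ell_1,\dots,\ell_{i-1}$ have been chosen, with sum $L-z_i$. By Lemma~\ref{lem:acc}, they determine the law of $(G_i,X_i)$, and hence $f$ and $d$. Choose $x$ as in \eqref{eq:pick} with $z=z_i$ and $c=c_{m-i}$. Set
\[
\ell_i=\max\{\lfloor x\rfloor-3k,\,0\},\qquad z_{i+1}=z_i-\ell_i .
\]
If $\ell_i=0$, then $I(X_i;T_i|G_i)=0$. Otherwise $\ell_i+3k\le x$, and we apply Lemma~\ref{lem:matrix}. In both cases $\frac1nI(X_i;T_i|G_i)\le d(x)+O(\sqrt L)$. Since $x-\ell_i\le3k+1$ and $c_{m-i}\ge1$, \eqref{eq:pick} and \eqref{eq:c} give
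\[
\tfrac1nI(X_i;T_i|G_i)+\frac{z_{i+1}}{c_{m-i}}\le\frac{z_i}{c_{m-i+1}}+O(\sqrt L).
\]

Finally set $\ell_m=z_m$, so that $C(\ell_m)\le z_m/c_1$. The inequalities telescope, and \eqref{eq:acc} yields
\[
R\le L/c_m+O(m\sqrt L).
\]
Dividing by $L-m$ proves the bound. Letting $L\to\infty$ and using Theorem~\ref{thm:ach} proves the last claim.
\end{proof}

\begin{cor}\label{cor:asym}
We have $c_m=\ln m+\ln\ln m+o(1)$. Without feedback, $\inf_\W\rho^0_2(\W)=1-1/e$, and
\[
\frac{1-o(1)}{2\ln m}\le\inf_\W\rho_m^0(\W)\le\frac{1+o(1)}{\ln m}.
\]
In the two-way model, no constant larger than $1-1/e$ is valid in Corollary~\ref{cor:two} for all families.
\end{cor}

\begin{proof}
By \eqref{eq:c}, $c_{m+1}-c_m=c_m/(e^{c_m}-1)$. So $c_m\to\infty$ and its increments tend to zero. By the mean value theorem, the increments of $e^{c_m}/c_m$ tend to one. Hence $e^{c_m}/c_m\sim m$, which gives the expansion.

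The claims on $\rho_m^0$ follow from $\rho_m^0\le\rho_m$, Corollary~\ref{cor:two}, and Theorems~\ref{thm:nofb} and~\ref{thm:conv}.

In the two-way model, keep the states of the second direction fixed. Treat the message of user 2 and the output of its uplink as common randomness. The first direction is then a two-hop channel, and Theorem~\ref{thm:conv} applies.
\end{proof}

\section{Gaussian Links}\label{sec:gauss}
\subsection{Upper Bounds}
Random matrix links have a large amount of channel randomness that only their receivers see. The next theorem shows that a loss remains for scalar Gaussian links, even though the destination knows every gain.

\begin{thm}\label{thm:gauss}
For the Gaussian family,
\[
1-1/e\le\rho_2^0(\W_G)\le\rho_2(\W_G)\le0.81 .
\]
If $N\ge2$ is an integer and $m>N^{4N}$, then $\rho_m(\W_G)\le8/N$. In particular, $\rho_m(\W_G)=O(\log\log m/\log m)$.
\end{thm}

In this section information is measured in nats. Let $X\in\mathbb R^n$ satisfy $|X|^2\le n$. Let $Y(t)=tX+Z(t)$, where $Z$ is a standard Brownian motion independent of $(G,X)$. The channel output in state $\gamma$ is equivalent to $Y(\gamma)$, which is a sufficient statistic for the path up to time $\gamma$. Put
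\[
f(\gamma)=\tfrac2nI(X;Y(\gamma)|G),\qquad \hat X_t=\E[X|G,Y(t)].
\]
The I-MMSE relation \cite{GSV} states that $f'(t)=\frac1n\E|X-\hat X_t|^2$. This is nonincreasing and lies in $[0,1]$, so Lemma~\ref{lem:area} applies to $f$.

\begin{lem}\label{lem:gauss}
Let $T$ be generated from $(G,Y(\gamma))$ and independent noise. Put
\[
w=\tfrac2nI(Y(\gamma);T|G),\qquad u=\tfrac2nI(X;T|G),
\]
and assume that $w<\infty$. Then
\[
\sqrt w-\sqrt{w-u}\le\sqrt{d(\gamma)} .
\]
In particular, $u\le2\sqrt{w\,d(\gamma)}$.
\end{lem}

\begin{proof}
We use two standard facts about the path $Y$ on $[0,\gamma]$. Suppose that its conditional law given a variable $A$ has finite mean relative entropy $D_A$ with respect to Wiener measure.
\begin{itemize}
\item By F\"ollmer's formula \cite{Fol,Leh}, $Y$ is a Brownian motion with a drift $b^A$ in the filtration generated by $A$ and $Y$. Moreover $D_A=\frac12\|b^A\|^2$, where $\|b\|^2=\E\int_0^\gamma|b_t|^2dt$.
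\item By the innovation theorem \cite{LS}, the drift in a smaller such filtration is the conditional expectation of the drift in a larger one.
\end{itemize}
When $D_{A,A'}$ is finite, these facts give
\begin{equation}\label{eq:drift}
I(Y;A'|A)=D_{A,A'}-D_A=\tfrac12\|b^{A,A'}-b^A\|^2 .
\end{equation}

Here $b^G=\hat X$ and $b^{G,X}=X$. Also $I(Y;T|G,X)=n(w-u)/2$, so $D_{G,X,T}$ is finite. Write $b^{G,X,T}=X+\zeta$. By \eqref{eq:drift},
\[
\|\zeta\|^2=n(w-u),\qquad\|b^{G,T}-\hat X\|^2=nw .
\]
The mean of $X$ given $G$, $T$ and the whole path is $\hat X_\gamma$. Therefore
\[
b_t^{G,T}-\hat X_t=\E\big[\hat X_\gamma-\hat X_t+\zeta_t\,\big|\,G,T,(Y(r))_{r\le t}\big].
\]
By orthogonality,
\[
\int_0^\gamma\E|\hat X_\gamma-\hat X_t|^2dt=n\int_0^\gamma\big(f'(t)-f'(\gamma)\big)dt=n\,d(\gamma).
\]
Jensen's inequality and the triangle inequality now give $\sqrt w\le\sqrt{d(\gamma)}+\sqrt{w-u}$. The last claim follows on multiplying by $\sqrt w+\sqrt{w-u}\le2\sqrt w$.
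\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
The lower bound is Corollary~\ref{cor:two}. For the upper bounds, use arrays \eqref{eq:array} with $\sigma^*=\Gamma$ and $\sum_b\sigma_b\ge\Gamma$. Since $C$ is subadditive, \eqref{eq:Flow} gives $F\ge\frac12\ln(1+\Gamma)$. If $\sigma_i=\gamma$, then Lemma~\ref{lem:acc} gives $w\le\gamma$.

\emph{Two hops.} Let $(\sigma_1,\sigma_2)=(\gamma,\Gamma-\gamma)$, where $\gamma$ ranges over the multiples of $\Gamma/J$ in $[0,\Gamma]$. The function $f$ is the same for all these arrays.

Suppose that a rate with $2R>0.81\,\Gamma$ is achievable, and put $\lambda=0.19\,\Gamma$. For large $n$, \eqref{eq:acc} gives $u\ge\gamma-\lambda$ at every grid point. The expression $\sqrt w-\sqrt{w-u}$ increases in $u$ and decreases in $w$. So Lemma~\ref{lem:gauss} gives
\[
d(\gamma)\ge(\sqrt\gamma-\sqrt\lambda)^2
\]
at all grid points $\gamma\ge\lambda$. Taking $\gamma=\Gamma$ also gives $f(\Gamma)\ge u\ge\Gamma-\lambda$. By \eqref{eq:area},
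\[
\int_\lambda^\Gamma\frac{d(x)}{x^2}\,dx\le0.19 .
\]
Since $d$ is nondecreasing, the grid values bound this integral from below by a number that does not depend on $n$. As $J\to\infty$, that number tends to
\begin{align*}
\int_\lambda^\Gamma\frac{(\sqrt x-\sqrt\lambda)^2}{x^2}\,dx
&=\ln\frac1{0.19}+4\sqrt{0.19}-3.19\\
&>0.21 .
\end{align*}
This is a contradiction for large $J$. Hence $\rho_2(\W_G)\le0.81\,\Gamma/\ln(1+\Gamma)$, and we let $\Gamma\to0$.

\emph{Many hops.} Put $\Lambda=N^2$. Fix one step $i$ and a candidate $\sigma_i=\gamma$. We reveal an extra observation of $X$, in the manner of \cite{Mon}.

Since $f'$ takes values in $[0,1]$, some $y\in\{0,\gamma,\dots,(\Lambda-1)\gamma\}$ satisfies $f'(y)-f'(y+\gamma)\le1/\Lambda$. Let $Y'$ be an observation of $X$ in state $y$, with independent noise. Then
\[
I(X;T|G)\le I(Y';Y(\gamma)|G)+I(X;T|G,Y').
\]
The first term, multiplied by $2/n$, equals
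\[
f(\gamma)+f(y)-f(y+\gamma)\le\frac\gamma\Lambda+\gamma f'(\gamma/\Lambda)-\gamma f'(\Lambda\gamma).
\]
For the second term, apply Lemma~\ref{lem:gauss} with $(G,Y')$ in place of $G$. The function $f(t)$ becomes $f(y+t)-f(y)$, so the new $d(\gamma)$ is at most $\gamma/\Lambda$. We still have $w\le\gamma$. Altogether,
\[
\frac u\gamma\le f'(\gamma/\Lambda)-f'(\Lambda\gamma)+\frac1\Lambda+\frac2{\sqrt\Lambda}.
\]
Over the $N$ candidates $\gamma=\Gamma\Lambda^{-2r}$, $r\in[0:N-1]$, the differences of $f'$ telescope to at most one. So some candidate has $u\le4\gamma/N$.

Let $\Sigma$ consist of the arrays in which each $\sigma_b$ is zero or a candidate, and $\sum_b\sigma_b\ge\Gamma$. Choose $\sigma_1,\sigma_2,\dots$ as above until their sum first reaches $\Gamma$, and set the others to zero. Every candidate lies in $[\Gamma N^{-4N},\Gamma]$. Thus at most $m-1$ steps are needed, and the sum is below $2\Gamma$. By \eqref{eq:acc}, $2R\le8\Gamma/N$. Divide by $\ln(1+\Gamma)$ and let $\Gamma\to0$.
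\end{proof}

\subsection{Comparison with Noisy Network Coding}
Theorem~\ref{thm:gauss} is consistent with the additive gaps of \cite{ADT,NNC}, because its state arrays have low signal-to-noise ratio. With known states, decode-forward attains the min-cut of a line at any signal-to-noise ratio. One might therefore hope that a mixture of decoding and compressing would keep a fixed fraction of the min-cut when the states are unknown. The theorem excludes this for long lines, whatever the relays do.

\subsection{Numerical Results}
Table~\ref{tab} lists the first values of $1/c_m$. With delayed state feedback, these fractions are achievable for Gaussian links, and they are the limits of the optimal fractions for random matrix links as $L\to\infty$.

\begin{table}[h]
\centering
\caption{Worst-case fraction of the min-cut with delayed state feedback}\label{tab}
\begin{tabular}{c|cccccc}
$m$&1&2&3&4&5&6\\\hline
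$1/c_m$&1&0.632&0.502&0.434&0.390&0.360
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:end}
For lines of noisy links with a common optimal input and delayed state feedback, the worst-case fraction of the min-cut is exactly $1/c_m$. Forwarding without binning removes the need to know the last hop. On earlier hops, in the worst case, a relay can pass on essentially only what it can decode, and its transmitter must choose the decodable layers before the state is known. Three questions remain open: the exact fraction for Gaussian links, the exact fraction without feedback for $m\ge3$, and the effect of direct links.

\end{document}
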